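# THE LIMITS OF EXACT CANCELLATION WITH FINITELY MANY BATCHES IN CONVEX STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a confidence interval for the optimal value of a convex stochastic program is computed from the optimal values of $b$ fixed, possibly overlapping, batches of iid data. For regular problems with a unique solution, cancellation gives asymptotically exact intervals at every level from two batches. We determine the levels that remain available when exactness is also required without uniqueness. We consider continuous, location-scale equivariant endpoints, assumed Lipschitz if the indicator functions of the batches are linearly dependent. The level must then be a multiple of $1/b!$, and a rank interval attains every such level under standard regularity conditions. Thus five batches are necessary and sufficient for level 95%. The usual designs do worse, however many batches they use. Batches of equal length admit no exact level, sectioning and nested batches admit none above 50%, and the full sample together with overlapping windows of equal length admits none above 80%. The same bounds hold for Lagrangian dual values of linear programs with unique primal and dual solutions. For linearly independent batches, we also characterize all statistics of the batch optimal values whose limit law is distribution free.

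**Keywords.** cancellation; batching; self-normalization; confidence interval; multiple optimal solutions; permutation test; lower bound.

## 1. Introduction

Suppose an analyst solves a stochastic program on a few batches of data and wants to turn the resulting numbers into a confidence interval for the true optimal value. *Cancellation*, due to Schruben [19] and Glynn and Iglehart [7], does this without estimating any nuisance parameter. The estimation error is divided by a measure of the disagreement among the batches, and the unknown scale drops out of the ratio.

Chu, Hunter, and Pasupathy [3] develop cancellation for constrained convex stochastic programs. Their Theorem 5.1 states that the standardized sample-path optimal value, and the standardized dual value at a fixed multiplier, have distribution-free limits. The proof treats a unique minimizer, and the statement needs this restriction (Example 2.1). The restriction matters most on the dual side, because the Lagrangian of a linear program can have many minimizers even when the primal and dual solutions are unique (Example 2.2).

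One might hope to remove the restriction with a better functional, a different critical value, or more batches. We study how far any such repair can go with a fixed, finite collection of batches.

### 1.1. Perspective

The sample-path optimal value is asymptotically the minimum of a Gaussian process over the solution set [23]. When this limit is normal, inference from few batches is well understood. Su et al. [25] construct exact overlapping-batch intervals, and He and Lam [10] identify the optimal unbiased intervals for a given number of model runs. He and Lam [9] also use batching to cancel a bias parameter together with the scale.

With several solutions, the shape of the limit is unknown as well. One response is to accept conservative one-sided bounds [2, 14, 16]. Another is to estimate the limit law from a growing number of resamples, by subsampling [4, 12, 18] or through an estimated directional derivative [5, 17]. The HulC [13] uses finitely many batches and allows non-normal limits, but requires a bound on, or an estimate of, the median bias.

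The closest impossibility theorem is that of Hirano and Porter [11], who exclude locally quantile-unbiased estimators of nondifferentiable functionals. Their theorem concerns sequences of problems approaching a tie. It does not restrict exactness at each fixed problem, which is what cancellation asks for. We know of no earlier lower bound on the number or arrangement of batches needed for this weaker goal in stochastic programming.

### 1.2. Symmetry and cancellation

Our thesis is that, without uniqueness, symmetry among the batches is the only source of exactness. For an iid sample from an *arbitrary* continuous law, the analogous fact is classical: the order statistics are complete [6, 8], so tests of constant size are permutation tests [15]. That theorem does not apply here. Overlapping batches are dependent, and their limits are restricted to concave, positively homogeneous functions of Gaussian vectors.

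We handle both difficulties by polarization, the device behind [8], applied to Minkowski sums of feasible sets. The conclusion is stronger than the classical one, since a permutation of some of the batches helps only if it preserves their normalized overlaps. This is why the usual designs fail for every number of batches. Our matching construction adapts the slope intervals of Theil [26] and Sen [21].

### 1.3. Paper organization

Section 2 describes the setting, and Section 3 summarizes the results. Section 4 collects notation and assumptions. Section 5 proves the main theorems, Section 6 applies them to the usual designs, and Section 7 discusses their scope.

## 2. Problem setting

### 2.1. The true and batch problems

Let $p^*=\min\{f_0(x):x\in\mathcal X\}$, where $\mathcal X\subset\mathbb R^q$ is known, and let $\mathcal X^*$ be the solution set. The function $f_0$ is estimated from iid observations $\xi_1,\dots,\xi_n$.

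A *design* is a list of $b\ge2$ distinct nonempty sets $S_1,\dots,S_b\subseteq(0,1]$, each a finite union of intervals $(s,t]$. It is deterministic and does not depend on $n$. Batch $i$ consists of the observations $\xi_j$ with $j/n\in S_i$. Let $p_{n,i}$ be the optimal value obtained when $f_0$ is replaced by its estimator from batch $i$, and write $p_n=(p_{n,1},\dots,p_{n,b})$. With $|S|$ denoting length, define

$$
w_i:=|S_i|^{1/2},\qquad \rho_{ij}:=\frac{|S_i\cap S_j|}{w_iw_j},\qquad X_{n,i}:=\sqrt n\,w_i\,(p_{n,i}-p^*).
$$

Then $\rho$ is a correlation matrix with $0\le\rho_{ij}<1$ for $i\ne j$. The design is *nonsingular* if $\rho$ is, that is, if the indicator functions of the $S_i$ are linearly independent. Sectioning, which uses the full sample and a partition of it into equal parts, is a singular design.

### 2.2. Interval rules

Following He and Lam [10], an *endpoint* is a continuous function $B:\mathbb R^b\to\mathbb R$ with

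$$
B(cv+c'\mathbf 1)=cB(v)+c',\qquad c>0,\ c'\in\mathbb R,
$$

where $\mathbf 1$ is the vector of ones. An *interval rule* is a pair of endpoints $L\le U$. To include one-sided bounds, we allow one of $L\equiv-\infty$ and $U\equiv\infty$. The rule is *Lipschitz* if its finite endpoints are. It is *exact at level* $1-\alpha\in(0,1)$ on a class of problems if

$$
\mathrm P\big(L(p_n)\le p^*\le U(p_n)\big)\to1-\alpha
$$

for each problem in the class.

Batch means, sectioning, and the OB-I and OB-II intervals of [3, 25] with finitely many batches are Lipschitz rules. Each of their endpoints is a batch value, or an average of batch values, plus a multiple of a norm of contrasts.

### 2.3. Example formulations

Our lower bounds use only the following problems. Let $\mathcal K_q$ be the set of convex polytopes in $\mathbb R^q$ with nonempty interior.

**Example 2.1 (Test problems).** Let $\sigma>0$ and $K\in\mathcal K_q$, and let $\xi=(\xi^0,\xi')$ be standard normal in $\mathbb R\times\mathbb R^q$. The *test problem* $(\sigma,K)$ is

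$$
\text{minimize}\quad \mathrm E\big[\sigma\xi^0+\langle\xi',x\rangle\big]\quad\text{subject to}\quad x\in K,
$$

with the objective estimated by a sample mean. Here $p^*=0$ and $\mathcal X^*=K$.

The boundary case $\sigma=0$, $K=[-1,1]$ shows that [3, Theorem 5.1(4)] needs a further hypothesis. The sample-path optimal value is minus the absolute value of a sample mean, so it never exceeds $p^*$. The limit asserted there is positive with probability $1/2$. □

**Example 2.2 (Dual values).** Given a test problem, choose an interior point $\bar x$ of $K$. On the domain $K$, consider

$$
\text{minimize}\quad \mathrm E\big[\sigma\xi^0+\langle\xi',x\rangle\big]-\sum_{l=1}^q(x_l-\bar x_l)\quad\text{subject to}\quad x_l-\bar x_l\le0,\quad l=1,\dots,q.
$$

Slater's condition holds, and $\bar x$ is the unique solution. The dual function is $g(y)=\min_{x\in K}\sum_l(y_l-1)(x_l-\bar x_l)$. Its unique maximizer is $y^*=(1,\dots,1)$, where $g(y^*)=0$.

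On every batch, the sample-path dual value at $y^*$ equals the sample-path optimal value of the test problem. Hence all our lower bounds also apply to inference on $g(y^*)$ from batch dual values in these linear programs. The objection in Example 2.1 likewise applies to [3, Theorem 5.1(3)]. □

## 3. Summary of main results and contributions

We answer three questions.

1. *Which statistics are distribution free?* For nonsingular designs, Theorem 5.1 characterizes them through the partial symmetries of $\rho$. The limit law of each has at most $b!$ values. In particular, no analogue of Student's statistic exists.
2. *How many batches does an exact interval need?* If the rule is Lipschitz or the design is nonsingular, exactness on the test problems forces $b!\,\alpha$ to be an integer (Theorem 5.2). Every such level is attained on all problems satisfying the regularity conditions of Assumption 4.1 (Theorem 5.3).
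3. *What can the usual designs achieve?* Section 6 gives bounds that do not improve with $b$.

The table lists the highest level at which a rule can be exact on all test problems. The rule is assumed Lipschitz when the design is singular.

| Design | Highest exact level |
|---|---|
| Batches of equal length, with any overlaps | none |
| Nested batches | $1/2$ |
| Full sample and batches of length $\beta$, no two of which overlap in length $\beta^{3/2}$ | $1/2$ |
| Full sample and intervals of length $\beta$, some two of which overlap in length $\beta^{3/2}$ | between $2/3$ and $4/5$ |
| Disjoint batches of distinct lengths | $1-1/b!$, the best for any design |

The third and fourth rows include sectioning and the overlapping-batch designs of [3] with finitely many batches. On those designs, no Lipschitz functional and no critical value gives an exact 90%, 95%, or 99% interval.

## 4. Preliminaries

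### 4.1. Notation and terminology

Write $[b]=\{1,\dots,b\}$. For a tuple $\mathbf i=(i_1,\dots,i_k)\in[b]^k$, let $\rho_{\mathbf i}$ be the matrix $(\rho_{i_li_m})_{l,m\le k}$.

**Definition 4.1.** A random vector $\eta\in\mathbb R^b$ is *overlap-symmetric* if $(\eta_{i_1},\dots,\eta_{i_k})$ and $(\eta_{j_1},\dots,\eta_{j_k})$ have the same law whenever $\rho_{\mathbf i}=\rho_{\mathbf j}$.

The matrix $\rho_{\mathbf i}$ determines which entries of $\mathbf i$ coincide. Hence every exchangeable vector is overlap-symmetric.

Let $Z\sim N(0,\rho)$. Let $G_1,\dots,G_b\in\mathbb R^q$ be the rows of a matrix whose $q$ columns are further independent copies of $Z$. For a compact convex set $K\subset\mathbb R^q$, put

$$
m_K(g):=\min_{x\in K}\langle g,x\rangle,\qquad M^K:=\big(m_K(G_1),\dots,m_K(G_b)\big).
$$

### 4.2. Assumptions

The first assumption describes the problems covered by our construction. It is a version of the asymptotic linearity used in [3], and every test problem satisfies it.

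**Assumption 4.1 (Problem regularity).** The set $\mathcal X$ is compact and $f_0$ is continuous. Uniformly in $x\in\mathcal X$, the estimator from $m$ observations equals

$$
f_0(x)+m^{-1}\sum_{j=1}^m\varepsilon(x,\xi_j)+o_p(m^{-1/2}).
$$

Here $\varepsilon(x,\xi)$ has mean zero and finite variance, and it is Lipschitz in $x$ with a square-integrable constant. Its variance is positive for every $x\in\mathcal X^*$.

We use two standard facts. Random functions with these properties satisfy the central limit theorem in $C(\mathcal X)$ [1, Corollary 7.17]. The map $f\mapsto\min_{\mathcal X}f$ is Hadamard directionally differentiable at $f_0$, with derivative $\delta\mapsto\min_{\mathcal X^*}\delta$, and the delta method applies to it [23].

Apply the first fact on each cell of the partition generated by the design, and then apply the second. This gives

$$
X_n\xrightarrow{\mathrm d}X:=\Big(\min_{x\in\mathcal X^*}Y_i(x)\Big)_{i\in[b]},\tag{4.1}
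$$

where the $Y_i$ are continuous, centered, jointly Gaussian processes with

$$
\operatorname{Cov}\big(Y_i(x),Y_j(x')\big)=\rho_{ij}\operatorname{Cov}\big(\varepsilon(x,\xi),\varepsilon(x',\xi)\big).
$$

For the test problem $(\sigma,K)$, the limit is $X=\sigma Z+M^K$.

The second assumption describes the rules covered by our lower bounds.

**Assumption 4.2 (Exactness).** For some $\alpha\in(0,1)$, the interval rule satisfies at least one of the following.

- (a) The design is nonsingular, and the rule is exact at level $1-\alpha$ on the test problems of one dimension $q\ge b$.
- (b) The rule is Lipschitz, and it is exact at level $1-\alpha$ on the test problems of all dimensions.

## 5. Main results

### 5.1. Characterization of distribution-free statistics

The limits $\sigma Z+M^K$ are overlap-symmetric. They also have Gaussian tails and inherit constraints from concavity. The first theorem says that a distribution-free statistic cannot exploit these further properties.

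**Theorem 5.1 (Characterization).** *Let the design be nonsingular, and fix $q\ge b$. For a bounded Borel function $T:\mathbb R^b\to\mathbb R$ and a number $\alpha$, the following are equivalent.*

1. *$\mathrm E\,T(\sigma Z+M^K)=\alpha$ for all $\sigma>0$ and $K\in\mathcal K_q$.*
2. *$\mathrm E\,T(\eta)=\alpha$ for every overlap-symmetric $\eta$ that has a density.*

*Moreover, suppose $H:\mathbb R^b\to\mathbb R$ is Borel and $H(\sigma Z+M^K)$ has the same law for all such $\sigma$ and $K$. Then this law is carried by at most $b!$ points, and their probabilities are multiples of $1/b!$.*

We deduce the theorem from a proposition that also serves for singular designs.

**Proposition 5.1.** *Let $T$ be bounded and Borel. Let $V$ be a centered Gaussian vector in $\mathbb R^b$ with nonsingular covariance, independent of $G_1,\dots,G_b$. Suppose that*

$$
\mathrm E\,T(\sigma V+M^K)=\alpha\quad\text{for all }\sigma>0\text{ and }K\in\mathcal K_q,\tag{5.1}
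$$

*either for every $q$, or for one $q\ge b$ with the design nonsingular. Then*

$$
\mathrm E\,T(\sigma V+\eta)=\alpha\tag{5.2}
$$

*for every $\sigma>0$ and every overlap-symmetric $\eta$ independent of $V$. Furthermore, summing over all permutations $\pi$ of the coordinates,*

$$
\sum_\pi T(\pi z)=b!\,\alpha\quad\text{for almost every }z\in\mathbb R^b.\tag{5.3}
$$

*Proof.* Fix $\sigma$ and put $u(z):=\mathrm E\,T(z+\sigma V)$. As a Gaussian convolution of a bounded function, $u$ extends to an entire function on $\mathbb C^b$, and each of its partial derivatives is bounded on $\mathbb R^b$.

Fix $k\ge1$. For $\mathbf i\in[b]^k$, and for each of the finitely many matrices $\Gamma$ of the form $\rho_{\mathbf i}$, define

$$
a_{\mathbf i}:=\partial_{i_1}\cdots\partial_{i_k}u(0),\qquad A_\Gamma:=\sum_{\mathbf i:\,\rho_{\mathbf i}=\Gamma}a_{\mathbf i}.
$$

The first three steps show that every $A_\Gamma$ vanishes. In them, $q\ge2$ is a dimension for which (5.1) holds.

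*Step 1: Polarization.* Let $K_1,\dots,K_k\in\mathcal K_q$ and $t\in(0,\infty)^k$. The Minkowski sum $K=\sum_lt_lK_l$ belongs to $\mathcal K_q$, and $M^K=\sum_lt_lM^{K_l}$. The function

$$
t\mapsto\mathrm E\,u\Big(\sum_lt_lM^{K_l}\Big)
$$

is smooth on $\mathbb R^k$, because each $M^{K_l}$ has all moments. By (5.1), it equals $\alpha$ on the positive orthant. Therefore $u(0)=\alpha$, and the mixed derivative $\partial_{t_1}\cdots\partial_{t_k}$ vanishes at the origin. That is,

$$
\sum_{\mathbf i\in[b]^k}a_{\mathbf i}\,\mathrm E\prod_{l=1}^kh_l(G_{i_l})=0\tag{5.4}
$$

when $h_l=m_{K_l}$ for each $l$.

*Step 2: Removing concavity.* The left side of (5.4) is multilinear in the positively homogeneous functions $h_1,\dots,h_k$. It is also continuous with respect to uniform convergence on the unit sphere $\mathbb S^{q-1}$.

Every finite, concave, positively homogeneous function equals $m_C$ for a compact convex set $C$, and $C$ is a Hausdorff limit of members of $\mathcal K_q$. Hence (5.4) holds for all differences of such functions.

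These differences include every positively homogeneous $h$ that is smooth away from the origin. Indeed, at a unit vector, the Hessians of $h$ and of $\|\cdot\|$ both annihilate the radial direction. On its orthogonal complement, the first is uniformly bounded and the second is the identity. Thus $h-c\|\cdot\|$ is concave for large $c$, as is $-c\|\cdot\|$.

Now take each $h_l(g)$ to be $\|g\|$ times a monomial in $g/\|g\|$. For $\Gamma=\rho_{\mathbf i}$, define a finite measure $\mu_\Gamma$ on $(\mathbb S^{q-1})^k$ by

$$
\int\varphi\,d\mu_\Gamma:=\mathrm E\left[\varphi\Big(\frac{G_{i_1}}{\|G_{i_1}\|},\dots,\frac{G_{i_k}}{\|G_{i_k}\|}\Big)\prod_{l=1}^k\|G_{i_l}\|\right].
$$

The right side depends on $\mathbf i$ only through $\Gamma$. Polynomials are dense in the continuous functions on $(\mathbb S^{q-1})^k$, so (5.4) gives

$$
\sum_\Gamma A_\Gamma\,\mu_\Gamma=0.\tag{5.5}
$$

*Step 3: Separating the overlap patterns.* Suppose first that (5.1) holds for every $q$. Fix $\Gamma_0$, and choose a polynomial in the entries of a $k\times k$ matrix that equals one at $\Gamma_0$ and zero at every other $\Gamma$. Let $\varphi(\theta_1,\dots,\theta_k)$ be this polynomial evaluated at the matrix $(\langle\theta_l,\theta_m\rangle)_{l,m}$.

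As $q\to\infty$, the law of large numbers gives $\langle G_i,G_j\rangle/q\to\rho_{ij}$. The function $\varphi$ is bounded uniformly in $q$, and $q^{-k/2}\prod_l\|G_{i_l}\|$ is bounded in $L^2$. Hence $q^{-k/2}\int\varphi\,d\mu_\Gamma$ tends to one for $\Gamma=\Gamma_0$ and to zero otherwise. The numbers $A_\Gamma$ do not depend on $q$, so (5.5) yields $A_{\Gamma_0}=0$.

Suppose instead that the design is nonsingular and $q\ge b$ is fixed. Each $\Gamma$ partitions $\{1,\dots,k\}$, with $l$ and $m$ in the same class when $\Gamma_{lm}=1$. The measure $\mu_\Gamma$ is carried by the set on which $\theta_l=\theta_m$ exactly for those pairs. These sets are disjoint for different partitions, so (5.5) holds for each partition separately.

Fix a partition with $s\le b$ classes, of sizes $n_1,\dots,n_s$. Keep one index from each class, so that $\Gamma$ becomes a nonsingular $s\times s$ correlation matrix. Let $Q^\Gamma$ be $\Gamma^{-1}$ rescaled to have unit diagonal. Rescaling $(Q^\Gamma)^{-1}$ recovers $\Gamma$, so the matrices $Q^\Gamma$ are distinct.

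In polar coordinates, after rescaling the radii, the density of $\mu_\Gamma$ on $(\mathbb S^{q-1})^s$ is

$$
c_\Gamma\,\Lambda\Big(\big(Q^\Gamma_{jl}\langle\theta_j,\theta_l\rangle\big)_{j<l}\Big),
$$

where $c_\Gamma>0$ and

$$
\Lambda(v):=\int_{(0,\infty)^s}\exp\Big(-\sum_{j<l}v_{jl}r_jr_l\Big)\prod_{j=1}^sr_j^{\,n_j+q-1}e^{-r_j^2/2}\,dr .
$$

The function $\Lambda$ is analytic near the origin. None of its Taylor coefficients vanishes, since each is, up to sign, the integral of a positive function.

Because $q\ge s$, the inner products $(\langle\theta_j,\theta_l\rangle)_{j<l}$ fill a neighborhood of the origin. Comparing Taylor coefficients in (5.5) shows that $\sum_\Gamma A_\Gamma c_\Gamma\,\phi(Q^\Gamma)=0$ for every monomial $\phi$ in the off-diagonal entries, and hence for every polynomial. Polynomial interpolation again gives $A_\Gamma=0$.

*Step 4: Summing the Taylor series.* Let $\eta$ be bounded and overlap-symmetric. The moment $\mathrm E[\eta_{i_1}\cdots\eta_{i_k}]$ depends only on $\rho_{\mathbf i}$. The Taylor series of $u$ converges uniformly on bounded sets, so

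$$
\mathrm E\,u(\eta)=u(0)+\sum_{k\ge1}\frac1{k!}\sum_{\mathbf i\in[b]^k}a_{\mathbf i}\,\mathrm E[\eta_{i_1}\cdots\eta_{i_k}]=u(0)=\alpha .
$$

For unbounded $\eta$, clip every coordinate to $[-c,c]$. This preserves overlap-symmetry, and we may let $c\to\infty$ because $u$ is bounded and continuous. This proves (5.2).

Finally, apply (5.2) to a uniformly random permutation of a fixed vector $z$. We obtain $\sum_\pi\mathrm E\,T(\pi z+\sigma V)=b!\,\alpha$. As $\sigma\downarrow0$, the functions $\mathrm E\,T(\cdot+\sigma V)$ converge to $T$ locally in $L^1$, which proves (5.3). □

*Proof of Theorem 5.1.* The vector $\sigma Z+M^K$ is overlap-symmetric and has a density, so (2) implies (1). Conversely, assume (1) and apply Proposition 5.1 with $V=Z$. If $\eta$ has a density, the law of $\eta+\sigma Z$ converges to that of $\eta$ in total variation as $\sigma\downarrow0$. Thus (5.2) gives (2).

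For the last assertion, apply (5.3) to the indicator of $\{H\le t\}$. It shows that the common distribution function takes only values that are multiples of $1/b!$. □

### 5.2. Lower bounds on the miscoverage probability

A shift of all batch optimal values moves $X_n$ along $w=(w_1,\dots,w_b)$. An interval must therefore miss when $X_n$ lies far enough in one of the directions $\pm w$. The next theorem says that an exact rule must miss at least as often as any overlap-symmetric vector can point along $w$.

**Theorem 5.2 (Lower bound).** *Under Assumption 4.2, the following hold.*

1. *The number $b!\,\alpha$ is an integer. In particular, $\alpha\ge1/b!$.*
2. *For every overlap-symmetric $\eta$, we have $\alpha\ge\mathrm P(\eta=cw\text{ for some }c>0)$.*

*Proof.* Call a function $\Psi$ on $\mathbb R^b$ *admissible* if it has the form $\Psi_+$, $\Psi_-$, or $\max(\Psi_+,\Psi_-)$, where the components are continuous and

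$$
\Psi_\pm(z+\tau w)=\Psi_\pm(z)\pm\tau,\qquad\tau\in\mathbb R.
$$

The zero set of an admissible function meets each line parallel to $w$ in at most two points. Also, there is a sign $s\in\{-1,1\}$ such that $\Psi(z+s\tau w)\to\infty$ as $\tau\to\infty$, for every $z$.

Define

$$
\Phi_+(z):=L(z_1/w_1,\dots,z_b/w_b),\qquad\Phi_-(z):=-U(z_1/w_1,\dots,z_b/w_b).
$$

Let $\Phi$ be their maximum, omitting an infinite endpoint. Then $\Phi$ is admissible and positively homogeneous. The interval misses $p^*$ exactly when $\Phi(X_n)>0$.

We may write $Z_i=W(S_i)/w_i$ for a Gaussian white noise $W$ on $(0,1]$. With $\zeta=W((0,1])$, the vector $Z-\zeta w$ is independent of $\zeta$. Conditioning on this vector and on $M^K$ shows that $\Phi(\sigma Z+M^K)\ne0$ almost surely. Exactness and (4.1) therefore give

$$
\mathrm P\big(\Phi(\sigma Z+M^K)>0\big)=\alpha\tag{5.6}
$$

for every test problem covered by Assumption 4.2.

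We claim that there are an admissible $\Psi$ and a centered Gaussian $V$ with nonsingular covariance such that the indicator of $\{\Psi>0\}$ satisfies the hypotheses of Proposition 5.1. Under Assumption 4.2(a), take $\Psi=\Phi$ and $V=Z$.

Under Assumption 4.2(b), we create the missing noise by adding decision variables. Fix $(\sigma,K)$ and let $\mu:=\mathrm E|Z_1|$. For $\lambda>0$, put

$$
k:=\big\lceil(\lambda/(\sigma\mu))^2\big\rceil,\qquad c:=\lambda/(k\mu).
$$

The limit vector of the test problem $(\sigma,K\times[-c,c]^k)$ is $W_\lambda-\lambda\mathbf 1$, where

$$
W_\lambda:=\sigma Z+M^K-c\sum_{l=1}^k\big(|Z^{(l)}|-\mu\mathbf 1\big).
$$

Here the $Z^{(l)}$ are new independent copies of $Z$, and absolute values are taken coordinatewise. As $\lambda\to\infty$, we have $c\sqrt k\to\sigma$. The central limit theorem gives

$$
W_\lambda\xrightarrow{\mathrm d}\sigma V+M^K,\qquad V:=Z+N,
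$$

where $N$ is an independent centered Gaussian vector with the covariance of $|Z|$.

This covariance is nonsingular. To see this, write $Z_i=\langle v_i,g\rangle$ with $g$ standard normal in $\mathbb R^b$. The unit vectors $v_i$ are pairwise nonparallel. If $\sum_ic_i|Z_i|$ is almost surely constant, then $\sum_ic_i|\langle v_i,\cdot\rangle|$ is constant on $\mathbb R^b$. Choose a point of $v_i^\perp$ that lies on no other hyperplane $v_j^\perp$. All the other terms are differentiable there, so $c_i=0$. Hence $N$, and therefore $V$, has nonsingular covariance.

By (5.6),

$$
\mathrm P\big(\Phi(W_\lambda-\lambda\mathbf 1)>0\big)=\alpha\quad\text{for every }\lambda.\tag{5.7}
$$

Homogeneity gives $\lambda^{-1}\Phi(W_\lambda-\lambda\mathbf 1)\to\Phi(-\mathbf 1)$ in probability. Since $0<\alpha<1$, it follows that $\Phi(-\mathbf 1)=0$. Thus each component of $\Phi$ is nonpositive at $-\mathbf 1$, and at least one vanishes there.

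We now use the Lipschitz condition. If $\Phi_\pm(-\mathbf 1)<0$, then $\Phi_\pm(\cdot-\lambda\mathbf 1)\to-\infty$ locally uniformly. If $\Phi_\pm(-\mathbf 1)=0$, these translates vanish at the origin and share a Lipschitz constant. By the Arzelà–Ascoli theorem, $\Phi(\cdot-\lambda\mathbf 1)$ converges locally uniformly to an admissible $\Psi$ along some sequence $\lambda\to\infty$. Neither the sequence nor $\Psi$ depends on $(\sigma,K)$.

Along this sequence, $\Phi(W_\lambda-\lambda\mathbf 1)$ converges in law to $\Psi(\sigma V+M^K)$. The limit has no atom at zero, because $\sigma V+M^K$ has a density and $\{\Psi=0\}$ is Lebesgue null. Passing to the limit in (5.7) proves the claim.

Part (1) now follows from (5.3), whose left side is an integer. For part (2), take $\eta$ independent of $V$, and let $s$ be the sign associated with $\Psi$. By (5.2),

$$
\alpha=\mathrm P\big(\Psi(V+s\tau\eta)>0\big)\quad\text{for every }\tau>0.
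$$

When $\eta$ is a positive multiple of $w$, we have $\Psi(V+s\tau\eta)\to\infty$ as $\tau\to\infty$. Fatou's lemma completes the proof. □

### 5.3. Confidence interval construction

We next attain every level allowed by Theorem 5.2(1). Call a design *equicorrelated* if $\rho_{ij}$ is the same for all $i\ne j$. Disjoint batches have this property, and so does any pair of batches.

Suppose $w_1>\dots>w_b$. For $i<j$, define

$$
J_{ij}(v):=\frac{w_iv_i-w_jv_j}{w_i-w_j}.\tag{5.8}
$$

This is the Theil–Sen slope through the points $(w_i,w_iv_i)$ and $(w_j,w_jv_j)$. It is also a generalized jackknife estimate [20].

Form a list in which $J_{ij}(v)$ appears $(j-1)!$ times. The list has $\sum_{j=2}^b(j-1)(j-1)!=b!-1$ entries. Let $B_k(v)$ be its $k$th smallest entry, and put $B_0\equiv-\infty$ and $B_{b!}\equiv\infty$. Each finite $B_k$ is a Lipschitz endpoint, computable as a weighted quantile of $\binom b2$ numbers.

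**Theorem 5.3 (Attainment).** *Let the design be equicorrelated, with $w_1>\dots>w_b$. For every problem satisfying Assumption 4.1 and all integers $0\le k<l\le b!$,*

$$
\mathrm P\big(B_k(p_n)\le p^*\le B_l(p_n)\big)\to\frac{l-k}{b!}.
$$

*Each finite endpoint equals $p^*+O_p(n^{-1/2})$.*

*Proof.* Let $r\in[0,1)$ be the common correlation. In (4.1) we may write $Y_i=\sqrt r\,H_0+\sqrt{1-r}\,H_i$, where $H_0,\dots,H_b$ are independent copies of $Y_1$. Given $H_0$, the variables $X_1,\dots,X_b$ are iid.

We show that their conditional law has no atoms. The covariance function of $H_1$ is continuous and is positive on the diagonal over $\mathcal X^*$. Hence $\mathcal X^*$ is a finite union of compact sets $C$, each containing a point $x_C$ such that $\operatorname{Cov}(H_1(x),H_1(x_C))>0$ for $x\in C$. On such a set, write

$$
H_1(x)=a(x)H_1(x_C)+H'(x),
$$

where $a$ is positive and continuous, and $H'$ is independent of $H_1(x_C)$. Given $H_0$ and $H'$, the minimum of $Y_1$ over $C$ is a strictly increasing function of the nondegenerate normal variable $H_1(x_C)$. It therefore has no atoms. Since $X_1$ equals one of these finitely many minima, it has no conditional atoms either.

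It follows that $X$ has distinct coordinates almost surely, and that all $b!$ orderings are equally likely. By (4.1), ties in $X_n$ have vanishing probability, and the ordering of $X_n$ is asymptotically uniform.

By (5.8),

$$
J_{ij}(p_n)-p^*=\frac{X_{n,i}-X_{n,j}}{\sqrt n\,(w_i-w_j)}.\tag{5.9}
$$

This proves the rate. It also shows that the number of list entries exceeding $p^*$ is

$$
\sum_{j=2}^b(j-1)!\,\nu_j,\qquad\nu_j:=\#\{i<j:X_{n,i}>X_{n,j}\}.
$$

The vector $(\nu_2,\dots,\nu_b)$ encodes the strict orderings bijectively by the elements of $\prod_{j=2}^b\{0,\dots,j-1\}$. The displayed sum reads this vector as a number in the factorial base. It is therefore asymptotically uniform on $\{0,\dots,b!-1\}$.

Finally, $B_k(p_n)>p^*$ exactly when the sum is at least $b!-k$. This event has limiting probability $k/b!$. The event $B_k(p_n)=p^*$ requires a tie in $X_n$, so the assertion follows. □

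**Corollary 5.1 (Number of batches).** *Let $\alpha\in(0,1)$. Some design with $b$ batches admits a Lipschitz rule that is exact at level $1-\alpha$ on all convex problems satisfying Assumption 4.1 if and only if $b!\,\alpha$ is an integer.*

*Proof.* Necessity is Theorem 5.2(1). For sufficiency, apply Theorem 5.3 to disjoint batches of distinct lengths. □

The least number of batches is thus five for levels 90% and 95%, and ten for level 99%. With five batches, $[B_3,B_{117}]$ is an exact, equal-tailed 95% interval. As $\alpha\to0$, the required number is at least $(1+o(1))\log(1/\alpha)/\log\log(1/\alpha)$.

## 6. Example designs

To bound the levels available to a given design, Theorem 5.2(2) asks for an overlap-symmetric vector that often points along $w$. We construct one for each of the usual designs.

### 6.1. Batches of repeated lengths

**Corollary 6.1.** *Suppose Assumption 4.2 holds, and let $b_1,\dots,b_m$ be the multiplicities of the distinct batch lengths. Then $\alpha\ge b_1!\cdots b_m!/b!$. In particular, no rule satisfies Assumption 4.2 if all batches have the same length.*

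*Proof.* Let $\eta$ be a uniformly random permutation of $w$. It is exchangeable, and it equals $w$ with probability $b_1!\cdots b_m!/b!$. □

### 6.2. Nested batches

Standardized time series [7] and self-normalization [22] use estimates from growing initial segments of the data. On a finite grid, these form a nested design. Nested designs are nonsingular, so no Lipschitz condition is needed.

**Corollary 6.2.** *If $S_1\subset\dots\subset S_b$ and Assumption 4.2 holds, then $\alpha\ge1/2$.*

*Proof.* Put $u_i:=\log(w_i/w_1)$, so that $\rho_{ij}=e^{-|u_i-u_j|}$. Let $\ell>u_b$, let $\Upsilon$ be uniform on $[0,2\ell]$, and define

$$
\eta_i:=\exp\big(\operatorname{dist}(u_i+\Upsilon,\,2\ell\mathbb Z)\big).
$$

If $\rho_{\mathbf i}=\rho_{\mathbf j}$, the corresponding tuples of points $u_i$ have the same pairwise distances. They therefore differ by a translation or a reflection of the line. The law of the process $u\mapsto\operatorname{dist}(u+\Upsilon,2\ell\mathbb Z)$ is invariant under both, so $\eta$ is overlap-symmetric.

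If $\Upsilon\le\ell-u_b$, then $\eta=(e^\Upsilon/w_1)\,w$. Hence $\alpha\ge(\ell-u_b)/(2\ell)$. Let $\ell\to\infty$. □

The bound is attained by applying Theorem 5.3 to any two of the batches.

### 6.3. Sectioning and overlapping batches

Let $S_1=(0,1]$, and let $S_2,\dots,S_b$ have a common length $\beta<1$. Then $\rho_{1j}=\sqrt\beta$ for every $j\ge2$. Call two of the short batches *linked* if they overlap in length $\beta^{3/2}$, so that their correlation is also $\sqrt\beta$.

**Corollary 6.3.** *Suppose Assumption 4.2 holds for such a design, and each short batch is linked to at most $d$ others. Then*

$$
\alpha\ge\frac1{1+2^d}.
$$

*In particular, $\alpha\ge1/2$ if there are no links, as in sectioning. If the short batches are intervals, then $\alpha\ge1/5$, whatever their number and positions.*

*Proof.* We adapt the sinks of a randomly oriented graph, a familiar example in the study of the Lovász local lemma (compare [24]).

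Give each short batch $d$ fair coins. For each link, pair a coin of one batch with a coin of the other, using no coin twice. Paired coins show opposite faces, and the coins are otherwise independent. Let $A'$ be the set of short batches whose coins all show heads. When $d=0$, this is the set of all short batches.

Put $\gamma:=1/(1+2^d)$. Independently of the coins, let $A=\{1\}$ with probability $\gamma$, and let $A=A'$ otherwise. For every nonempty $I\subseteq[b]$,

$$
\mathrm P(I\subseteq A)=
\begin{cases}
0&\text{if }\rho_{ij}=\sqrt\beta\text{ for some }i,j\in I,\\
(1-\gamma)\,2^{-d\,\#I}&\text{otherwise.}
\end{cases}\tag{6.1}
$$

Indeed, $A$ never contains two linked batches, or the full sample together with another batch. Pairwise unlinked short batches have independent coins. The case $I=\{1\}$ agrees with (6.1) because $\gamma=(1-\gamma)2^{-d}$.

Set $\eta_i=1$ for $i\in A$, and $\eta_i=\sqrt\beta$ otherwise. By inclusion–exclusion, the probabilities (6.1) determine the law of each subvector of $\eta$. They depend only on the corresponding submatrix of $\rho$, so $\eta$ is overlap-symmetric. Since $\eta=w$ when $A=\{1\}$, Theorem 5.2(2) gives $\alpha\ge\gamma$.

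Two intervals of length $\beta$ are linked exactly when their left endpoints differ by $\beta-\beta^{3/2}$. Hence $d=2$ always suffices for intervals. □

Level $1/2$ is attained by applying Theorem 5.3 to the full sample and one short batch. Links do raise the attainable level. If $i$ and $j$ are linked, the batches $1,i,j$ are equicorrelated, and the proof of Theorem 5.3 shows that the ordering of $X_{n,1},X_{n,i},X_{n,j}$ is asymptotically uniform. By (5.9), the lower confidence bound $\min(J_{1i},J_{1j})$ exceeds $p^*$ exactly when $X_{n,1}$ exceeds the other two. It is therefore exact at level $2/3$.

## 7. Concluding remarks and future research

For the rules considered here, cancellation without uniqueness retains exactly the levels that are multiples of $1/b!$. Reaching the usual confidence levels requires a change of design, since no such rule suffices on sectioning, nested batches, or overlapping windows of equal length.

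The lower bounds concern exact limiting coverage. They do not exclude conservative intervals, and they do not quantify the coverage error of an inexact rule. They also do not cover procedures that use more than the batch optimal values, choose their batches at random, or let the number of batches grow. The coverage in Theorem 5.3 holds at each fixed problem, and we claim neither uniformity near ties nor optimal length.

Three questions remain open. The first is whether the Lipschitz condition can be dropped for singular designs. The second is the best level for linked windows, which lies between $2/3$ and $4/5$. The third is whether Corollaries 6.2 and 6.3 extend to a continuum of batches.
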